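\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\vs}{\varsigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\begin{document}

\title{Sparse and Low Rank Stochastic Approximation:\\ An Optimal Algorithm and Matching Lower Bounds}
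\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic approximation is the standard way to fit a sparse or low rank model in one pass over the data. In regression, the gradient noise shrinks with the estimation error, and multistage mirror descent converges linearly down to the noise floor. For an $s$-sparse parameter in dimension $p$, the best known methods spend order $s\log p$ samples on every halving of the error, hence $s\log p\cdot\log(1/\varepsilon)$ samples in all. We show that the true cost is the sum of the two logarithms. With condition number $L/\mu$, noise level $\sigma$ at the solution and initial error $R$, the minimax number of stochastic gradients needed for accuracy $\varepsilon$ is, up to absolute constants,
\[
\frac{Ls}{\mu}\left(\log\frac{ep}{s}+\log\frac{R}{\varepsilon}\right)+\frac{\sigma^2s\log(ep/s)}{\mu^2\varepsilon^2}.
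\]
The same formula holds for $p\times p$ matrices of rank $s$. Our algorithm needs only second moments of the noise and no lower bound on the nonzero coefficients. It lets the observed gradient norms set the length of each stage, so that the search for a coefficient is paid for only once. We apply the result to generalized linear models, regression with Gaussian covariates and underdetermined linear systems.
\end{abstract}

\section{Introduction}

This paper determines how many stochastic gradients are needed to locate a sparse vector, or a low rank matrix, when the gradient noise decreases as one approaches the solution. Noise of this kind is typical of statistical learning. The gradient of the squared loss at one sample is proportional to the residual, so its variance is the excess risk plus a floor $\sigma^2$, up to scaling. Let the target $\beta^*\in\RR^p$ be $s$-sparse, let $\mu$ be the curvature of the problem, and let $L$ be the rate at which the noise grows away from $\beta^*$. The best known bound on the number of stochastic gradients that reduce the error from $R$ to $\varepsilon$ has order
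\begin{equation}\label{eq:old}
\frac{Ls}{\mu}\,\log p\cdot\log\frac R\varepsilon+\frac{\sigma^2s\log p}{\mu^2\varepsilon^2}.
\end{equation}
When $\sigma$ is small the first term dominates. It arises because every halving of the error involves a new search through the $p$ coordinates. One would like to find the support once and then refine the estimate. However, the nonzero coefficients may be spread over all scales between $\varepsilon$ and $R$, and the algorithm does not know at which scales something remains to be found.

Our main contribution is to replace the product in \eqref{eq:old} by the sum $\log(ep/s)+\log(R/\varepsilon)$, and to prove that the resulting bound is optimal in every parameter. At accuracy $\varepsilon=R/p$, for instance, the first term drops from $(Ls/\mu)\log^2p$ to $(Ls/\mu)\log p$. The algorithm works at a resolution $\lambda$ that is halved from stage to stage. It never tests whether the support has been found. Instead, coefficients that are still missing inflate the stochastic gradients, and large gradients slow the stage down. We prove that a coefficient of magnitude $\vs$ adds to the cost only at resolutions $\lambda\gtrsim\vs$, and in proportion to $\vs/\lambda$. Its total contribution is therefore a geometric series.

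\subsection*{Background and Related Work}

\citet{anw} obtained the rate $O(s\log p/n)$ after $n$ stochastic gradients by running dual averaging on a sequence of $\ell_1$ regularized problems. Other one-pass methods with fast rates are due to \citet{swl} and \citet{gw}. \citet{jkt} exploited the decay of the noise near the solution. Their method alternates mirror descent with hard thresholding, applies to sparse vectors and low rank matrices, and attains \eqref{eq:old}. \citet{ibjp} gave a composite version with sub-Gaussian deviation bounds under a reduced form of strong convexity. \citet{ijll} used acceleration and minibatches to lower the number of iterations; the noise term in their sample complexity still contains the product of logarithms. \citet{ms} alternate between searching for the support and refining on it, which helps when the smallest nonzero coefficient is not too small. To our knowledge, it has remained open whether the product in \eqref{eq:old} is necessary.

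Several ingredients of our method are known. A regularization level that decreases geometrically along with the estimation error is used by \citet{xz} for the Lasso and by \citet{yc} for the EM algorithm, and our error recursion has the same form as theirs. Learning a magnitude and a direction separately, and our treatment of constraints, are reductions of \citet{co}. The direction is learned by exponentiated gradient \citep{kw}. Step sizes based on a moving average of squared gradients are familiar from RMSProp and Adam \citep{kb}, although we divide by the average and not by its square root. Charging work to coefficients according to their scale goes back at least to the analysis of orthogonal matching pursuit by \citet{zhang}. The lower bound follows the information theoretic approach to oracle complexity \citep{rr}, and its $\sigma^2$ term is the usual sparse estimation bound \citep{rwy}. What is new is the step size rule of Lemma \ref{lem:clock}, the accounting across stages that it makes possible, and the matching lower bound for the first term.

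\medskip
\noindent{\bf Notation:} We treat vectors and matrices together. The space $\VV$ is either $\RR^p$ or $\RR^{p\times p}$, with the usual inner product. The \emph{magnitudes} $\vs_1(z)\ge\dots\ge\vs_p(z)$ of $z\in\VV$ are the absolute values of its entries in the first case and its singular values in the second. We write $\|z\|_q$ for the $\ell_q$ norm of the magnitudes. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are thus the nuclear, Frobenius and spectral norms. We call $z$ \emph{$s$-sparse} if at most $s$ magnitudes are nonzero. The operator $\HT_s$ keeps the $s$ largest magnitudes, and so returns a nearest $s$-sparse point in $\|\cdot\|_2$. Throughout, $1\le s\le p$ and
\[
\ell:=\log(2ep/s)>1.
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\medskip
Section \ref{sec:alg} describes the algorithm and three example models. Section \ref{sec:theory} states our conditions and the upper and lower bounds. Section \ref{sec:app} derives guarantees for the examples, and Section \ref{sec:proof} proves the main results. The appendix contains the calculations for the examples and three standard lemmas.

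\section{Self-Timed Stochastic Approximation}\label{sec:alg}

We first describe the algorithm for a general stochastic oracle, and then give the oracle for each example.

\subsection{Algorithm}

Let $\Omega\subseteq\VV$ be a known closed convex set that contains an unknown $s$-sparse point $\beta^*$. A call to the oracle at $\beta\in\Omega$ returns a random element $G(\beta)\in\VV$, whose law given the past depends only on $\beta$. The main example is a stochastic gradient of a risk minimized at $\beta^*$.

Each stage starts from an $s$-sparse center $b$, which defines a subspace $\cT(b)\ni b$ with orthogonal projection $P_b$. For vectors, $\cT(b)$ consists of the vectors supported on the support of $b$. For matrices,
\[
P_bz:=z-\Pi_{\rm col}\,z\,\Pi_{\rm row},
\]
where $\Pi_{\rm col}$ and $\Pi_{\rm row}$ project onto the orthogonal complements of the column and row spaces of $b$. We also use the potential
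\begin{equation}\label{eq:F}
F(z):=\log\Big(\frac1p\sum_{j=1}^p\cosh\vs_j(z)\Big).
\end{equation}
Its gradient has the signs (or singular vectors) of $z$ and the magnitudes $\sinh\vs_j(z)/\sum_i\cosh\vs_i(z)$. In particular, $\|\nabla F(z)\|_1\le1$.

Algorithm \ref{alg} gives the details. The parameters $\mu,L,\sigma$ are those of Conditions \ref{c:mono} and \ref{c:noise} below. All ties and choices of subgradients are resolved by fixed measurable rules.

\begin{algorithm}[!htb]
\caption{Self-Timed Stochastic Approximation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sparsity $s$, radius $R$, parameters $\mu,L,\sigma$, number of stages $K$.
\STATE $b^{(0)}\leftarrow0$, \ $\eta\leftarrow256/\mu$.
\FOR{$k=1,\dots,K$}
\STATE {\bf Resolution update:} $b\leftarrow b^{(k-1)}$, \ $\lambda\leftarrow 2^{-k}R/\sqrt s$, \ $m\leftarrow1+48\eta Ls+\eta^2\sigma^2\ell/\lambda^2$.
\STATE $y_1\leftarrow b$, \ $r_1\leftarrow0$, \ $z_1\leftarrow0$, \ $N_1\leftarrow m$.
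\FOR{$t=1,2,\dots$, as long as $\sum_{i<t}a_i<1$}
\STATE {\bf Weight:} $a_t\leftarrow\min\{1/N_t,\ 1-\sum_{i<t}a_i\}$.
\STATE {\bf Query:} $d_t\leftarrow\nabla F(z_t)$, \ $w_t\leftarrow y_t+r_td_t$, \ $\beta_t\leftarrow\arg\min_{\beta\in\Omega}\|\beta-w_t\|_1$, \ $G_t\leftarrow G(\beta_t)$.
\STATE {\bf Constraint correction:} $\tG_t\leftarrow G_t+\|G_t\|_\infty\nu_t$, where $\nu_t$ is a subgradient at $w_t$ of the function $w\mapsto\min_{\beta\in\Omega}\|\beta-w\|_1$.
\STATE {\bf Parameter update:}
\[
y_{t+1}\leftarrow y_t-\eta a_tP_b\tG_t,\qquad
r_{t+1}\leftarrow r_t-\eta sa_t\ip{\tG_t}{d_t},\qquad
z_{t+1}\leftarrow z_t-\frac{\eta\ell}{\lambda}a_t\tG_t.
\]
\STATE {\bf Clock update:}
\begin{equation}\label{eq:clock}
x_t\leftarrow\frac{\eta^2\ell}{\lambda^2}\|\tG_t\|_\infty^2,\qquad
N_{t+1}\leftarrow\Big(1-\frac1m\Big)N_t+\frac{m+x_t}{m}.
\end{equation}
\ENDFOR
\STATE $b^{(k)}\leftarrow\HT_s\big(\sum_ta_t\beta_t\big)$.
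\ENDFOR
\ENSURE $b^{(K)}$.
\end{algorithmic}
\end{algorithm}

When $\Omega=\VV$ we simply have $\beta_t=w_t$ and $\tG_t=G_t$. For vectors the algorithm then stores $O(p)$ numbers and performs $O(p)$ operations per call. For matrices each call needs one singular value decomposition.

The iterate has two parts. The part $y_t$ refines the center inside $\cT(b)$ by ordinary stochastic gradient steps, and pays no logarithm. The part $r_td_t$ searches for what the center has missed. Only the direction $d_t$ pays the factor $\ell$, and its regret is multiplied by the $\ell_1$ norm of the missed part of $\beta^*$.

The quantity $N_t$ is a running estimate of how long the stage has to be. An average of $N$ gradients of size $g$ has entries whose noise is about $g\sqrt{\ell/N}$ at the top $s$ coordinates. This is below $\lambda/\eta$ once $N\ge\eta^2\ell g^2/\lambda^2$, which explains \eqref{eq:clock}. When $\sigma=0$ and nothing is left to find at the current resolution, the expected length of a stage is $O(Ls/\mu)$. It can grow to order $Ls\ell/\mu$ when many magnitudes of $\beta^*$ are close to $\lambda$.

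\subsection{Example Models}\label{sec:models}

In all three examples $\Omega=\VV$, and one oracle call reads one observation.

\subsubsection{Generalized Linear Model}

We observe independent copies of $(X,Y)\in\VV\times\RR$ with
\[
Y=\varphi(\ip{X}{\beta^*})+W,\qquad \EE[W\mid X]=0,\qquad \EE W^2\le\sigma_0^2,\qquad\|X\|_\infty\le B.
\]
The link $\varphi$ is known, and all its difference quotients lie in $[\alpha,1]$ for some $\alpha>0$. For matrices, this model includes low rank trace regression. The oracle is
\begin{equation}\label{eq:glm}
G(\beta)=\big(\varphi(\ip X\beta)-Y\big)X.
\end{equation}

\subsubsection{Regression with Gaussian Covariates}

Here $Y=\ip{X}{\beta^*}+W$ with $W$ as above, and $X\in\RR^p$ is centered Gaussian with an unknown covariance $\Sigma$ that has unit diagonal. The usual gradient would lose a factor $\log p$ through $\|X\|_\infty^2$. We use instead
\begin{equation}\label{eq:gauss}
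G(\beta)=\sqrt{\pi/2}\,\big(\ip X\beta-Y\big)\,\sign(X),
\end{equation}
with the sign taken entrywise.

\subsubsection{Underdetermined Linear System}

A fixed matrix $\mathbf X\in\RR^{n\times p}$ with entries bounded by $B$ is given, along with the vector $\mathbf X\beta^*$. As in the randomized Kaczmarz method, the oracle draws a uniformly random row $X$ and returns $\ip{X}{\beta-\beta^*}X$. The quantity of interest is now the running time.

\section{General Upper and Lower Bounds}\label{sec:theory}

Section \ref{sec:framework} gives two conditions on the oracle. Section \ref{sec:main} determines the oracle complexity under these conditions.

\subsection{Framework}\label{sec:framework}

Both conditions are expressed through the drift toward the solution,
\[
H(\beta):=\ip{\EE G(\beta)}{\beta-\beta^*}.
\]
We fix the constant $c_0:=10^{-5}$. No attempt has been made to optimize numerical constants.

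\begin{condition}[Restricted Strong Monotonicity $(\mu)$]\label{c:mono}
For every $\beta\in\Omega$ we have $H(\beta)\ge0$ and
\[
H(\beta)\ge\mu\Big(\|\beta-\beta^*\|_2^2-\frac{c_0}{s}\|\beta-\beta^*\|_1^2\Big).
\]
\end{condition}

The subtracted term permits flat directions that are far from sparse, as in an underdetermined system.

\begin{condition}[State Dependent Noise $(L,\sigma)$]\label{c:noise}
For every $\beta\in\Omega$,
\[
\EE\|G(\beta)\|_\infty^2\le L\,H(\beta)+\sigma^2.
\]
\end{condition}

To compare with \citet{jkt} and \citet{ijll}, suppose that $\EE G=\nabla f$, where $f$ is convex on $\VV$ with minimum $f^*$ at $\beta^*$. Then $H\ge f-f^*$, so quadratic growth $f(\beta)-f^*\ge\mu\|\beta-\beta^*\|_2^2$ implies Condition \ref{c:mono}. If $f$ is $L_1$-smooth with respect to $\|\cdot\|_1$ and $\EE\|G-\nabla f\|_\infty^2\le L_2(f-f^*)+\sigma_*^2$, then Condition \ref{c:noise} holds with $L=4L_1+2L_2$ and $\sigma^2=2\sigma_*^2$. Our conditions do not require $\EE G$ to be a gradient.

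\subsection{Main Results}\label{sec:main}

For $0<\varepsilon\le R$ define
\begin{equation}\label{eq:N}
\cN(\varepsilon):=\frac{Ls}{\mu}\Big(\ell+\log\frac R\varepsilon\Big)+\frac{\sigma^2s\ell}{\mu^2\varepsilon^2}.
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\beta^*\in\Omega$ be $s$-sparse with $\|\beta^*\|_2\le R$. Suppose that Conditions \ref{c:mono} and \ref{c:noise} hold with $L\ge\mu>0$. For $0<\varepsilon\le R$, run Algorithm \ref{alg} with $K=\lceil\log_2(2R/\varepsilon)\rceil$. Then it terminates almost surely, and its output and its total number $n$ of oracle calls satisfy
\[
\EE\|b^{(K)}-\beta^*\|_2^2\le\varepsilon^2,\qquad \EE\, n\lesssim\cN(\varepsilon).
\]
\end{theorem}
\begin{proof}
The proof is in Section \ref{sec:upperproof}.
\end{proof}

The number of calls is random because the stages time themselves. The usual confidence boosting argument gives a deterministic budget.

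\begin{corollary}[Fixed Budget]\label{cor:budget}
Under the assumptions of Theorem \ref{thm:upper}, for every $\delta\in(0,1/2)$ there is an algorithm that always makes $O(\cN(\varepsilon)\log(1/\delta))$ calls and returns $\widehat\beta$ with $\PP(\|\widehat\beta-\beta^*\|_2\le\varepsilon)\ge1-\delta$.
\end{corollary}
\begin{proof}
Run Algorithm \ref{alg} with accuracy $\varepsilon/9$, and abort with output $0$ if it exceeds eight times the bound on $\EE n$. By Markov's inequality, the output is within $\varepsilon/3$ of $\beta^*$ with probability at least $3/4$. Make $\lceil8\log(1/\delta)\rceil$ independent runs. By Hoeffding's inequality, more than half succeed with probability at least $1-\delta$. On this event some output is within $2\varepsilon/3$ of more than half of the outputs, and any such output is within $\varepsilon$ of $\beta^*$.
\end{proof}

No algorithm can do better, even for the simplest objective.

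\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Omega=\VV$, $L\ge8\mu>0$, $\sigma\ge0$ and $0<\varepsilon\le2^{-16}R$. Consider a possibly randomized algorithm that makes at most $n$ calls. Suppose that its output is within $\varepsilon$ of $\beta^*$ in $\|\cdot\|_2$ with probability at least $3/4$, for every $s$-sparse $\beta^*$ with $\|\beta^*\|_2\le R$ and every oracle that satisfies $\EE G(\beta)=\mu(\beta-\beta^*)$ and Condition \ref{c:noise}. Then $n\gtrsim\cN(\varepsilon)$.
\end{theorem}
\begin{proof}
The proof is in Section \ref{sec:lowerproof}.
\end{proof}

The oracles in Theorem \ref{thm:lower} are stochastic gradients of $\frac\mu2\|\beta-\beta^*\|_2^2$, and they satisfy Condition \ref{c:mono}. Together with Corollary \ref{cor:budget}, the theorem shows that the minimax oracle complexity at constant confidence has order $\cN(\varepsilon)$, for vectors and matrices and for all $1\le s\le p$. The first term of \eqref{eq:N} has a simple meaning. The $\varepsilon$-entropy of the $s$-sparse vectors of norm at most $R$ has order $s(\ell+\log(R/\varepsilon))$, and each nat costs $L/\mu$ calls.

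We note the scope of these results. The bound on the mean squared error comes with a budget in expectation, whereas the fixed budget comes with a guarantee in probability. Also, $L$ accounts for smoothness and noise together. We do not study the gain from acceleration when the noise constant $L_2$ is much smaller than the smoothness $L_1$, nor the number of parallel rounds.

\section{Applications to Example Models}\label{sec:app}

For each model of Section \ref{sec:models} we verify the two conditions and state the resulting guarantee. We assume that the covariates satisfy the restricted eigenvalue inequality
\begin{equation}\label{eq:RE}
\EE\ip Xh^2\ge\gamma\Big(\|h\|_2^2-\frac{c_0}{s}\|h\|_1^2\Big)\quad\text{for all }h\in\VV.
\end{equation}
This holds in particular if the second moment matrix of $X$ has smallest eigenvalue at least $\gamma>0$. As before, $\beta^*$ is $s$-sparse, $\|\beta^*\|_2\le R$ and $0<\varepsilon\le R$.

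\subsection{Generalized Linear Model}

\begin{lemma}[Conditions for the GLM]\label{lem:glm}
Under \eqref{eq:RE}, the oracle \eqref{eq:glm} satisfies Conditions \ref{c:mono} and \ref{c:noise} with $\mu=\alpha\gamma$, $L=2B^2\ge\mu$ and $\sigma=B\sigma_0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:glm}.
\end{proof}

\begin{corollary}[Sparse and Low Rank GLM]\label{cor:glm}
Under \eqref{eq:RE}, Algorithm \ref{alg} attains mean squared error $\varepsilon^2$ in one pass, with an expected number of samples of order at most
\[
\frac{B^2s}{\alpha\gamma}\Big(\ell+\log\frac R\varepsilon\Big)+\frac{B^2\sigma_0^2\,s\ell}{\alpha^2\gamma^2\varepsilon^2}.
\]
\end{corollary}
\begin{proof}
Insert the parameters of Lemma \ref{lem:glm} into Theorem \ref{thm:upper}.
\end{proof}

For a low rank example, take an orthonormal basis of $\RR^{p\times p}$ whose elements have spectral norm $O(1/\sqrt p)$, such as the real analogue of the Pauli basis. Let $X$ be $p$ times a uniformly random element, and let $\varphi$ be the identity. Then $\gamma=1$ and $B^2=O(p)$. A matrix of rank $s$ is recovered from $O(sp(\ell+\log(R/\varepsilon)))$ noiseless measurements, each of which is used once and discarded. The bound \eqref{eq:old} gives $sp\log p\log(R/\varepsilon)$.

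\subsection{Regression with Gaussian Covariates}

\begin{lemma}[Conditions for Gaussian Covariates]\label{lem:gauss}
Under \eqref{eq:RE}, the oracle \eqref{eq:gauss} satisfies Conditions \ref{c:mono} and \ref{c:noise} with $\mu=\gamma$, $L=\pi/2\ge\mu$ and $\sigma^2=\pi\sigma_0^2/2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{corollary}[One-Pass Gaussian Regression]\label{cor:gauss}
Under \eqref{eq:RE}, Algorithm \ref{alg} stores $O(p)$ numbers and attains mean squared error $\varepsilon^2$ with an expected number of samples of order at most
\[
\frac{s}{\gamma}\Big(\ell+\log\frac R\varepsilon\Big)+\frac{\sigma_0^2\,s\ell}{\gamma^2\varepsilon^2}.
\]
\end{corollary}
\begin{proof}
Insert the parameters of Lemma \ref{lem:gauss} into Theorem \ref{thm:upper}.
\end{proof}

For constant $\gamma$ and $\log(R/\varepsilon)\lesssim\ell$, this is $O(s\log(ep/s)(1+\sigma_0^2/\varepsilon^2))$, the familiar sample size of $\ell_1$ methods that store all the data. A method with unlimited memory does not need the term $s\log(R/\varepsilon)$ in this model. With bounded memory, some dependence on the precision is unavoidable \citep{ssv}. A recent preprint \citep{openai} states that a learner with $O(d^2)$ bits of memory needs $\Omega(d\log(1/\varepsilon))$ noiseless Gaussian measurements in dimension $d$, which for $d=s$ is the order of our term. We work in real arithmetic and do not use that result.

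\subsection{Underdetermined Linear System}

\begin{lemma}[Conditions for Linear Systems]\label{lem:sys}
Suppose that $\frac12\|h\|_2\le\|\mathbf Xh\|_2/\sqrt n\le2\|h\|_2$ for all $\lceil50s/c_0\rceil$-sparse vectors $h$. Then a uniformly random row of $\mathbf X$ satisfies \eqref{eq:RE} with $\gamma=1/8$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sys}.
\end{proof}

\begin{corollary}[Running Time of Sparse Recovery]
Under the assumption of Lemma \ref{lem:sys}, Algorithm \ref{alg} attains mean squared error $\varepsilon^2$ with an expected number of $O\big(B^2ps(\ell+\log(R/\varepsilon))\big)$ operations.
\end{corollary}
\begin{proof}
Apply Corollary \ref{cor:glm} with $\alpha=1$, $\sigma_0=0$ and $\gamma=1/8$. Each call and each thresholding step takes $O(p)$ operations.
\end{proof}

A random sign matrix with $n=Cs\ell$ rows satisfies the assumption with high probability when $C$ is a large constant \citep{bddw}. If $\log(R/\varepsilon)\lesssim\ell$, the running time is then $O(np)$, which is linear in the size of the input. The guarantee for iterative hard thresholding is $O(np\log(R/\varepsilon))$ \citep{bd}.

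\section{Proofs of the Main Results}\label{sec:proof}

\subsection{Proof of the Upper Bound}\label{sec:upperproof}

For $\theta>0$ let
\[
\omega(\theta):=\sum_{j=1}^s\frac{\vs_j(\beta^*)}{\theta}\,\mathbf 1\{\vs_j(\beta^*)\le\theta\}.
\]
This is a soft count of the magnitudes of $\beta^*$ at scale $\theta$. Along a dyadic sequence of scales, each $j$ contributes a geometric series whose largest term is at most one. Hence
\begin{equation}\label{eq:omega}
\omega(\theta)\le s\qquad\text{and}\qquad\sum_{k\in\mathbb Z}\omega(2^{-k}\theta)\le2s.
\end{equation}
Our first lemma bounds the part of $\beta^*$ that a center misses.

\begin{lemma}\label{lem:geom}
Let $b$ be $s$-sparse, $e:=\|b-\beta^*\|_2$ and $u:=\beta^*-P_b\beta^*$.
\begin{enumerate}
\item[(a)] Elements of $\cT(b)$ are $2s$-sparse, and $\|P_bz\|_2^2\le2s\|z\|_\infty^2$ for all $z\in\VV$.
\item[(b)] The point $u$ is $s$-sparse, and $\|b-P_b\beta^*\|_2^2+\|u\|_2^2=e^2$.
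\item[(c)] For every $\theta>0$ we have $\|u\|_1\le e^2/\theta+\theta\,\omega(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For vectors, (a) and (b) are immediate. For (c), the entries of $u$ are entries of $\beta^*$ or zero. Those of magnitude at most $\theta$ contribute at most $\theta\omega(\theta)$, and the others at most $\|u\|_2^2/\theta$.

For matrices, $P_bz=(I-\Pi_{\rm col})z+\Pi_{\rm col}z(I-\Pi_{\rm row})$. The two terms are orthogonal, and each has rank at most $s$ and spectral norm at most $\|z\|_\infty$. This gives (a). Part (b) follows from $u=\Pi_{\rm col}\beta^*\Pi_{\rm row}$ and $b\in\cT(b)$. For (c), take a singular value decomposition $\beta^*=\sum_j\vs_j\phi_j\psi_j^\top$. Then
\[
\|u\|_1\le\sum_j\vs_j\|\Pi_{\rm col}\phi_j\|_2\|\Pi_{\rm row}\psi_j\|_2.
\]
The terms with $\vs_j\le\theta$ contribute at most $\theta\omega(\theta)$. In the other terms we use $\vs_j\le\vs_j^2/\theta$. By the Cauchy--Schwarz inequality they contribute at most $\|\Pi_{\rm col}\beta^*\|_2\|\beta^*\Pi_{\rm row}\|_2/\theta$. Both norms are at most $e$, because $\Pi_{\rm col}b=b\Pi_{\rm row}=0$.
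\end{proof}

The next lemma is deterministic. Part (a) says that a stage is long only if large gradients were observed. Part (b) says that the weighted gradients have bounded total variance, apart from a set of steps of total weight $O(1/m)$.

\begin{lemma}\label{lem:clock}
Consider one stage, with length $n\in\{1,2,\dots,\infty\}$ and arbitrary values $x_i\ge0$ in \eqref{eq:clock}. Then $a_i\le1/m$ for all $i$, and
\begin{enumerate}
\item[(a)] $t\le m+\sum_{i\le t}a_ix_i$ for every $t<n$;
\item[(b)] $\sum_{i\le t}\min\{a_i^2x_i,\,ma_i\}\le4$ for every finite $t\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $m\ge1$, induction gives $N_i\ge m=N_1$. Put $c_i:=1/N_i$. Then $a_i\le c_i\le c_1=1/m$, and $a_i=c_i$ for $i<n$. For $t<n$,
\[
0\le m\log\frac{N_{t+1}}{N_1}\le m\sum_{i\le t}\frac{N_{i+1}-N_i}{N_i}=\sum_{i\le t}(ma_i+a_ix_i-1).
\]
The weights sum to at most one, so (a) follows.

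For (b), note that $m(c_i-c_{i+1})=(m+x_i-N_i)c_ic_{i+1}\ge x_ic_ic_{i+1}-c_{i+1}$. Summing, and using $c_t\le c_1$,
\[
\sum_{i\le t}x_ic_ic_{i+1}\le mc_1-(m-1)c_{t+1}+\sum_{i=2}^tc_i\le1+\sum_{i=1}^{t-1}c_i\le2.
\]
Finally, $N_{i+1}\le N_i+x_i/m\le2\max\{N_i,x_i/m\}$, so $x_ic_ic_{i+1}\ge\frac12\min\{c_i^2x_i,mc_i\}$.
\end{proof}

We can now bound both the error and the length of a stage.

\begin{lemma}\label{lem:stage}
Under the assumptions of Theorem \ref{thm:upper}, run one stage from a fixed $s$-sparse center $b$ at resolution $\lambda$. Let $e:=\|b-\beta^*\|_2$ and $\omega:=\omega(3\lambda)$. The output $b^+$ and the length $n$ of the stage satisfy
\begin{align}
\EE\|b^+-\beta^*\|_2^2&\le\frac{e^2}{8}+\lambda^2\Big(\frac s\ell+\omega\Big),\label{eq:stageerr}\\
\EE\,n&\le250\,\eta L\Big(s+\ell\omega+\frac{\ell e^2}{\lambda^2}\Big)+\frac{5\eta^2\sigma^2\ell}{\lambda^2}.\label{eq:stagelen}
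\end{align}
\end{lemma}
\begin{proof}
Write $\beta^*=y^*+u$ with $y^*:=P_b\beta^*$, and let $\rho:=\|u\|_1$. Put $g_t:=\|\tG_t\|_\infty$ and
\[
D_t:=\|y_t-y^*\|_2^2+\frac{(r_t-\rho)^2}{s},\qquad
Q_t:=\eta^2\sum_{i\le t}a_ig_i^2,\qquad
\Delta:=\lambda^2\Big(\frac s\ell+\omega\Big).
\]
By Lemma \ref{lem:geom}(b), $\rho\le\sqrt s\|u\|_2\le\sqrt s\,e$ and $D_1\le e^2$. After the stage ends we set $a_t=0$ and $G_t=\tG_t=0$, and we freeze the iterates. Both $a_t$ and $\beta_t$ are determined before the $t$-th call.

\medskip
\noindent{\bf Step 1: a pathwise inequality.} The $\ell_1$ distance to $\Omega$ is convex, $1$-Lipschitz in $\|\cdot\|_1$, and zero at $\beta^*$. Therefore $\|\nu_i\|_\infty\le1$ and $\ip{\nu_i}{w_i-\beta^*}\ge\|w_i-\beta_i\|_1$. It follows that $g_i\le2\|G_i\|_\infty$ and
\begin{equation}\label{eq:split}
\ip{G_i}{\beta_i-\beta^*}\le\ip{\tG_i}{w_i-\beta^*}
=\underbrace{\ip{\tG_i}{y_i-y^*}+(r_i-\rho)\ip{\tG_i}{d_i}}_{I_i}+\underbrace{\ip{\tG_i}{\rho d_i-u}}_{J_i}.
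\end{equation}

For the terms $I_i$, we expand the squares in $D_{i+1}$. Since $y_i-y^*\in\cT(b)$ and $\|d_i\|_1\le1$, Lemma \ref{lem:geom}(a) gives $D_{i+1}\le D_i-2\eta a_iI_i+3s\eta^2a_i^2g_i^2$. Summing and using $a_i\le1/m$,
\begin{equation}\label{eq:I}
\eta\sum_{i\le t}a_iI_i+\frac{D_{t+1}}2\le\frac{e^2}2+\frac{3sQ_t}{2m}.
\end{equation}

For the terms $J_i$, let $v_i:=z_i-z_{i+1}=(\eta\ell/\lambda)a_i\tG_i$, so that $\|v_i\|_\infty^2=\ell a_i^2x_i$. Lemma \ref{lem:F}(a) and $F(0)=0$ give
\[
\sum_{i\le t}\ip{v_i}{d_i}\le-F(z_{t+1})+\sum_{i\le t}\min\Big\{\frac{\ell a_i^2x_i}{2},\frac{2\eta\ell a_ig_i}{\lambda}\Big\}.
\]
Lemma \ref{lem:F}(b) gives $-\sum_{i\le t}\ip{v_i}{u}=\ip{z_{t+1}}{u}\le\rho F(z_{t+1})+\rho\ell+\sqrt s\,e$. We add $\rho$ times the first inequality to the second and multiply by $\lambda/\ell$:
\[
\eta\sum_{i\le t}a_iJ_i\le\lambda\rho+\frac{\lambda\sqrt s\,e}{\ell}+\rho\sum_{i\le t}\min\Big\{\frac{\lambda a_i^2x_i}2,\,2\eta a_ig_i\Big\}.
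\]
Let $\mathcal O:=\{i\le t:a_i^2x_i>ma_i\}$. By Lemma \ref{lem:clock}(b), $\sum_{i\le t,\,i\notin\mathcal O}a_i^2x_i\le4$ and $\sum_{i\in\mathcal O}a_i\le4/m$. Outside $\mathcal O$ we use the first entry of the minimum. On $\mathcal O$ we use the second entry and the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:J}
\eta\sum_{i\le t}a_iJ_i\le3\lambda\rho+\frac{\lambda\sqrt s\,e}{\ell}+4\rho\sqrt{Q_t/m}.
\end{equation}
Lemma \ref{lem:geom}(c) with $\theta=3\lambda$ bounds the first term by $e^2+9\lambda^2\omega$. The second term is at most $e^2/2+s\lambda^2/(2\ell)$. The third is at most $e^2+4sQ_t/m$, since $\rho\le\sqrt s\,e$. Combining \eqref{eq:split}, \eqref{eq:I} and \eqref{eq:J}, we obtain for every $t\ge0$
\begin{equation}\label{eq:path}
\eta\sum_{i\le t}a_i\ip{G_i}{\beta_i-\beta^*}+\frac{D_{t+1}}2\le U_t:=3e^2+\frac{6sQ_t}{m}+9\lambda^2\omega+\frac{s\lambda^2}{2\ell}.
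\end{equation}

We also record a bound in the $\ell_1$ norm. By Lemma \ref{lem:geom}(a),
\[
\|w_t-\beta^*\|_1\le\sqrt{2s}\,\|y_t-y^*\|_2+|r_t-\rho|+2\sqrt s\,e\le\sqrt{7s(D_t+e^2)}.
\]
Since $\|\beta_t-w_t\|_1\le\|\beta^*-w_t\|_1$, this gives
\begin{equation}\label{eq:l1}
\|\beta_t-\beta^*\|_1^2\le28s(D_t+e^2).
\end{equation}

\noindent{\bf Step 2: expectations.} Condition \ref{c:noise} implies $H(\beta)^2\le(LH(\beta)+\sigma^2)\|\beta-\beta^*\|_1^2$, and hence $H(\beta)\le L\|\beta-\beta^*\|_1^2+\sigma\|\beta-\beta^*\|_1$. With \eqref{eq:l1}, induction on $t$ shows that $D_t$, $H(\beta_t)$ and $\|G_t\|_\infty^2$ are integrable. Thus
\[
S_t:=\eta\,\EE\sum_{i\le t}a_iH(\beta_i)=\eta\,\EE\sum_{i\le t}a_i\ip{G_i}{\beta_i-\beta^*}
\]
is finite. Condition \ref{c:noise} and $\sum_ia_i\le1$ give
\begin{equation}\label{eq:Q}
\EE Q_t\le4\eta LS_t+4\eta^2\sigma^2.
\end{equation}
By the choice of $m$, we get $6s\,\EE Q_t/m\le S_t/2+24s\lambda^2/\ell$. So \eqref{eq:path} yields $S_t\le\EE U_t\le3e^2+S_t/2+25\Delta$, and therefore
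\begin{equation}\label{eq:S}
S_t\le\EE U_t\le6e^2+50\Delta\qquad\text{for all }t.
\end{equation}
All of $S_t$, $Q_t$ and $U_t$ are nondecreasing, so \eqref{eq:Q} and \eqref{eq:S} also hold for $t=\infty$.

\medskip
\noindent{\bf Step 3: the length.} Lemma \ref{lem:clock}(a) gives $n\le m+1+\ell Q_\infty/\lambda^2$. Hence $n$ is finite almost surely, and
\[
\EE\,n\le2+48\eta Ls+\frac{5\eta^2\sigma^2\ell}{\lambda^2}+\frac{4\eta L\ell}{\lambda^2}(6e^2+50\Delta).
\]
Since $\eta L\ge1$, this implies \eqref{eq:stagelen}.

\medskip
\noindent{\bf Step 4: the error.} Let $A_t:=\sum_{i\le t}a_i$, so that $A_n=1$. For $\tau\in(0,1]$ let $t(\tau):=\min\{t:A_t\ge\tau\}$. Then $\sum_ta_tD_t=\int_0^1D_{t(\tau)}\,d\tau$. Fix $\tau$ and an integer $T$, and apply \eqref{eq:path} at $t=\min\{t(\tau)-1,T\}$. The sum on the left side is
\[
\eta\sum_{i\le T}\mathbf 1\{A_i<\tau\}\,a_i\ip{G_i}{\beta_i-\beta^*}.
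\]
Its expectation is nonnegative, because $A_i$ is determined before the $i$-th call and $H\ge0$. Letting $T\to\infty$, Fatou's lemma and \eqref{eq:S} give $\EE D_{t(\tau)}\le2\EE U_\infty\le12e^2+100\Delta$. The same bound therefore holds for $\EE\sum_ta_tD_t$.

Let $\bar\beta:=\sum_ta_t\beta_t$. By Jensen's inequality, Condition \ref{c:mono}, \eqref{eq:l1} and $\eta\mu=256$,
\[
\EE\|\bar\beta-\beta^*\|_2^2\le\frac{S_\infty}{\eta\mu}+\frac{c_0}s\,\EE\sum_ta_t\|\beta_t-\beta^*\|_1^2
\le\frac{6e^2+50\Delta}{256}+28c_0(13e^2+100\Delta)\le\frac{e^2}{32}+\frac\Delta4.
\]
Since $b^+$ is a nearest $s$-sparse point to $\bar\beta$, we have $\|b^+-\beta^*\|_2\le2\|\bar\beta-\beta^*\|_2$. This proves \eqref{eq:stageerr}.
\end{proof}

It remains to sum over the stages.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\lambda_k:=2^{-k}R/\sqrt s$, $\omega_k:=\omega(3\lambda_k)$ and $e_k^2:=\EE\|b^{(k)}-\beta^*\|_2^2$. Applying Lemma \ref{lem:stage} conditionally on the earlier stages,
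\begin{equation}\label{eq:rec}
e_k^2\le\frac{e_{k-1}^2}8+\lambda_k^2\Big(\frac s\ell+\omega_k\Big).
\end{equation}
The last term is at most $2s\lambda_k^2=2\cdot4^{-k}R^2$. Since $e_0\le R$, induction gives $e_k^2\le4^{1-k}R^2$. In particular $e_K\le\varepsilon$.

For the number of calls we use \eqref{eq:rec} without bounding $\omega_k$ by $s$. The normalized errors $E_k:=\ell e_k^2/\lambda_k^2$ satisfy
\[
E_0\le s\ell,\qquad E_k\le\tfrac12E_{k-1}+s+\ell\omega_k.
\]
By \eqref{eq:omega} we have $\sum_k\omega_k\le2s$, so $\sum_{k=0}^KE_k\le2(s\ell+sK+2s\ell)$. Now \eqref{eq:stagelen} gives
\[
\EE\,n\le250\,\eta L\sum_{k=1}^K(s+\ell\omega_k+4E_{k-1})+5\eta^2\sigma^2\ell\sum_{k=1}^K\lambda_k^{-2}
\lesssim\frac{Ls}\mu(\ell+K)+\frac{\sigma^2s\ell\,4^K}{\mu^2R^2}.
\]
Since $2^K\le4R/\varepsilon$, the right side is $O(\cN(\varepsilon))$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:lowerproof}

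\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first treat vectors, assuming only $L\ge4\mu$, and prove the two terms of \eqref{eq:N} separately. For $v\in[-1,1]^p$, let $\xi(v)\in\{-1,1\}^p$ have independent entries and mean $v$. Bounding the divergence in each coordinate by the $\chi^2$ divergence gives
\begin{equation}\label{eq:signs}
\KL\big(\xi(v)\,\|\,\xi(0)\big)\le\|v\|_2^2.
\end{equation}

\noindent{\bf The first term.} For a query $\beta$ with $h:=\beta-\beta^*\ne0$, define its \emph{level} $k:=\lceil\log_2\|h\|_2\rceil$. The \emph{basic oracle} returns $\mu2^k\xi(2^{-k}h)$, and returns $0$ if $h=0$. Its mean is $\mu h$, and its $\ell_\infty$ norm is at most $2\mu\|h\|_2$. Put $q:=4\mu/L\le1$. The hard oracle returns $1/q$ times the basic answer with probability $q$, and $0$ otherwise. It has mean $\mu h$, and $\EE\|G\|_\infty^2\le4\mu^2\|h\|_2^2/q=LH(\beta)$.

By tossing the coins ourselves, we can simulate $n$ calls to the hard oracle with at most $qn$ basic calls on average. By Markov's inequality, there is thus an algorithm that makes at most $n':=\lfloor4qn\rfloor$ basic calls and succeeds with probability at least $1/2$.

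Let $k_{\min}:=\lceil\log_2\varepsilon\rceil$. We modify the basic oracle by replacing the level with $\max\{k,k_{\min}\}$, where $k=-\infty$ if $h=0$. We stop the algorithm as soon as it sees a level at most $k_{\min}$, and output that query. The answers before that time are unchanged. The new procedure therefore outputs a point within $2\varepsilon$ of $\beta^*$ with probability at least $1/2$. Let $\PP_{\beta^*}$ be the law of its transcript, which consists of its internal randomness and the answers $(k_t,\xi_t)$.

By \eqref{eq:signs}, the signs carry at most one nat per call. A single level can carry much more, so we bound the levels in total. Let $k^*_0:=\lceil\log_2R\rceil$ and $v_0:=0$. Set $(v_t,k_t^*):=(\beta_t,k_t)$ if $k_t<k_{t-1}^*$, and $(v_t,k_t^*):=(v_{t-1},k_{t-1}^*)$ otherwise. Under $\PP_{\beta^*}$ we always have $\|v_t-\beta^*\|_2\le2^{k_t^*}$ and $k_t^*\ge k_{\min}$. The integer
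\[
\bar k_t:=\big\lceil\log_2\big(\|\beta_t-v_{t-1}\|_2+2^{k_{t-1}^*}\big)\big\rceil
\]
can be computed from the transcript before the $t$-th answer. The triangle inequality gives $k_t\le\bar k_t$. It also gives $\|\beta_t-v_{t-1}\|_2\le2^{k_t}+2^{k^*_{t-1}}$, so $\bar k_t\le\max\{k_t,k_{t-1}^*\}+2$. Hence $j_t:=\bar k_t-k_t$ satisfies $0\le j_t\le2+k_{t-1}^*-k_t^*$, and
\begin{equation}\label{eq:levels}
\sum_tj_t\le2n'+k_0^*-k_{\min}\le2n'+2\log(R/\varepsilon).
\end{equation}

Let $\QQ$ be the law of the transcript when the answers are generated without reference to $\beta^*$, as follows. The signs are uniform, and $k_t=\bar k_t-j_t$, where $j_t$ equals $j\ge0$ with probability $(1-e^{-1/32})e^{-j/32}$. Under $\PP_{\beta^*}$ the level is a function of the query. The chain rule, \eqref{eq:signs} and \eqref{eq:levels} give
\[
\KL(\PP_{\beta^*}\|\QQ)\le n'\Big(1+\log\frac1{1-e^{-1/32}}+\frac1{16}\Big)+\frac1{16}\log\frac R\varepsilon\le5n'+\frac1{16}\log\frac R\varepsilon.
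\]

A volume comparison in $\RR^s$ gives at least $(R/4\varepsilon)^s\ge(R/\varepsilon)^{s/2}$ admissible parameters at mutual distances greater than $4\varepsilon$. Lemma \ref{lem:pack}, scaled by $R$, gives another such family. The larger family has a size $M$ with
\[
\log M\ge\max\Big\{\frac s2\log\frac R\varepsilon,\ \frac{s\ell}{16}\Big\}\ge8\log2.
\]
The success events for its members are disjoint, so Lemma \ref{lem:fano} yields
\[
\tfrac12\log M-\log2\le5n'+\tfrac18\log M.
\]
Thus $n'\ge\frac1{20}\log M$. Since $n'\le16\mu n/L$, we conclude that $n\gtrsim(Ls/\mu)(\ell+\log(R/\varepsilon))$.

\medskip
\noindent{\bf The second term.} If $\sigma<12\mu\varepsilon/\sqrt s$, the second term of \eqref{eq:N} is at most $144\ell$, and the bound just proved covers it. Otherwise let $\beta^*$ range over the family of Lemma \ref{lem:pack}, scaled by $4\varepsilon$. Then $\|3\mu\beta^*/\sigma\|_\infty\le1$, and we can define
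\[
G(\beta):=\mu\beta-\frac\sigma3\,\xi(3\mu\beta^*/\sigma).
\]
This oracle has mean $\mu(\beta-\beta^*)$, and $\|G(\beta)\|_\infty\le\mu\|\beta-\beta^*\|_2+2\sigma/3$. Hence $\|G(\beta)\|_\infty^2\le2\mu H(\beta)+\sigma^2$, and Condition \ref{c:noise} holds. By \eqref{eq:signs}, the law of the transcript has divergence at most $144n\mu^2\varepsilon^2/\sigma^2$ from its law under uniform signs. The parameters are more than $2\varepsilon$ apart, so by Lemma \ref{lem:fano} this quantity is at least $s\ell/128$. Therefore $n\gtrsim\sigma^2s\ell/(\mu^2\varepsilon^2)$.

\medskip
\noindent{\bf Matrices.} Take a vector instance with parameters $(L/2,\sigma/\sqrt2)$, and place its solution on the diagonal of a matrix. On a matrix query, apply the vector oracle to the diagonal and return $\mu$ times the query off the diagonal. The mean is $\mu(\beta-\beta^*)$. The spectral norm of the answer is at most the $\ell_\infty$ norm of its diagonal plus the Frobenius norm of the rest, so Condition \ref{c:noise} holds with $(L,\sigma)$. The diagonal of an $\varepsilon$-accurate matrix is an $\varepsilon$-accurate vector. Hence the bound for vectors applies.
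\end{proof}

\appendix

\section{Proofs about the Example Models}

\subsection{Proof of Lemma \ref{lem:glm}}\label{app:glm}

Let $h:=\beta-\beta^*$ and $Z:=\varphi(\ip X\beta)-\varphi(\ip X{\beta^*})$. Then $G(\beta)=(Z-W)X$ and $H(\beta)=\EE[Z\ip Xh]$. The assumption on $\varphi$ gives $Z\ip Xh\ge\alpha\ip Xh^2$ and $Z\ip Xh\ge Z^2$. The first inequality and \eqref{eq:RE} prove Condition \ref{c:mono}. The second gives
\[
\EE\|G(\beta)\|_\infty^2\le B^2(\EE Z^2+\EE W^2)\le B^2H(\beta)+B^2\sigma_0^2.
\]
Applying \eqref{eq:RE} to a $1$-sparse $h$ of unit norm shows that $(1-c_0)\gamma\le B^2$. Hence $\mu\le2B^2$.

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Let $h:=\beta-\beta^*$. Since $\Sigma_{jj}=1$, we have $\EE[\ip Xh\mid X_j]=(\Sigma h)_jX_j$ and $\EE|X_j|=\sqrt{2/\pi}$. Hence $\EE G(\beta)=\Sigma h$ and $H(\beta)=\EE\ip Xh^2$, so Condition \ref{c:mono} follows from \eqref{eq:RE}. Moreover,
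\[
\EE\|G(\beta)\|_\infty^2=\frac\pi2\,\EE(\ip Xh-W)^2\le\frac\pi2\big(H(\beta)+\sigma_0^2\big).
\]
Applying \eqref{eq:RE} to a coordinate vector shows that $\gamma\le1/(1-c_0)\le\pi/2$.

\subsection{Proof of Lemma \ref{lem:sys}}\label{app:sys}

Let $k:=\lceil50s/c_0\rceil$. Split $h$ into blocks $h_0,h_1,\dots$ of $k$ entries each (the last may be shorter), in decreasing order of magnitude. Then $\|h_i\|_2\le\|h_{i-1}\|_1/\sqrt k$ for $i\ge1$, so $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/\sqrt k$. Consequently,
\[
\frac{\|\mathbf Xh\|_2}{\sqrt n}\ge\frac{\|h_0\|_2}2-\frac{2\|h\|_1}{\sqrt k}\ge\frac{\|h\|_2}{2}-\frac{5\|h\|_1}{2\sqrt k}.
\]
Rearranging and squaring gives $\|h\|_2^2\le8\|\mathbf Xh\|_2^2/n+50\|h\|_1^2/k$, which is \eqref{eq:RE} with $\gamma=1/8$.

\section{Supporting Lemmas}

\begin{lemma}\label{lem:F}
The function $F$ in \eqref{eq:F} satisfies, for all $z,v,u\in\VV$,
\begin{enumerate}
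\item[(a)] $F(z-v)\le F(z)-\ip{\nabla F(z)}{v}+\min\{\frac12\|v\|_\infty^2,\ 2\|v\|_\infty\}$;
\item[(b)] $\ip zu\le\|u\|_1\big(F(z)+\log(2p/s)\big)+\sqrt s\,\|u\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify vectors with diagonal matrices. The symmetric matrix $\mathcal D(z):=\left(\begin{smallmatrix}0&z\\z^\top&0\end{smallmatrix}\right)$ has eigenvalues $\pm\vs_j(z)$, so $F(z)=\log\operatorname{tr}\exp\mathcal D(z)-\log(2p)$. On symmetric matrices, the second derivative of $\log\operatorname{tr}\exp$ in any direction is at most the squared spectral norm of that direction \citep{nesterov}. This gives the first bound in (a). The second follows from $\|\nabla F\|_1\le1$.

For (b), assume $u\ne0$ and let $\pi_j:=\vs_j(u)/\|u\|_1$. We apply von Neumann's trace inequality, the Gibbs variational inequality and Jensen's inequality in turn:
\[
\frac{\ip zu}{\|u\|_1}\le\sum_j\pi_j\vs_j(z)\le\log\sum_je^{\vs_j(z)}+\sum_j\pi_j\log\pi_j\le F(z)+\log(2p)+\log\sum_j\pi_j^2.
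\]
The right side equals $F(z)+\log(2p/s)+2\log x$ with $x:=\sqrt s\|u\|_2/\|u\|_1$. The claim follows from $2\log x\le x$.
\end{proof}

\begin{lemma}\label{lem:pack}
There is a set of $M\ge2$ vectors in $\RR^p$, each with exactly $s$ nonzero entries of value $\pm1/\sqrt s$, such that $\log M\ge s\ell/16$ and all mutual distances exceed $1/2$.
\end{lemma}
\begin{proof}
This is the Gilbert--Varshamov argument. Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates, and choose one signed coordinate in each. The choices are words of length $s$ over an alphabet of size $J:=2\lfloor p/s\rfloor\ge\max\{2,p/s\}$. The binary entropy of $1/8$ is below $0.55$ bits, so a Hamming ball of radius $s/8$ contains at most $2^{0.55s}J^{s/8}\le J^{3s/4}$ words. A greedy choice gives $M\ge J^{s/4}>1$ words at mutual Hamming distances greater than $s/8$. The squared distances of the corresponding vectors exceed $(s/8)(2/s)=1/4$. Finally, $\ell\le\log8+\log(p/s)\le4\log J$.
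\end{proof}

\begin{lemma}[Fano]\label{lem:fano}
Let $M\ge2$, and let $\PP_1,\dots,\PP_M,\QQ$ be laws with $\KL(\PP_i\|\QQ)\le D$ for all $i$. Let $\mathcal E_1,\dots,\mathcal E_M$ be disjoint events. If $\PP_i(\mathcal E_i)\ge1/2$ for all $i$, then $D\ge\frac12\log M-\log2$. If $\PP_i(\mathcal E_i)\ge3/4$ for all $i$, then $D\ge\frac18\log M$.
\end{lemma}
\begin{proof}
Some $i$ has $\QQ(\mathcal E_i)\le1/M$. Suppose $\PP_i(\mathcal E_i)\ge x\ge1/2$. By data processing, $D$ is at least the binary divergence $d(x\|1/M)$, which is at least $x\log M+x\log x+(1-x)\log(1-x)$. For $x=1/2$ this is the first claim. For $x=3/4$ we get $D\ge\frac34\log M-0.57$, and also $D\ge d(\frac34\|\frac12)\ge0.13$. The former bound proves the second claim when $\log M\ge1$, and the latter when $\log M<1$.
\end{proof}

\end{document}
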